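\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\half}{\frac12}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\gap}{\mathrm{Gap}}
\newcommand{\tgap}{\mathrm{TGap}}

\title{A Short Proof of Doubly Optimal No-Regret Learning\\ in Monotone Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the accelerated optimistic gradient (AOG) algorithm of Cai and Zheng, which has $\bigO(\sqrt T)$ regret against an adversary and an $\bigO(\frac1T)$ last-iterate convergence rate in smooth monotone games. The original proof of the rate uses (1) a potential that may increase; (2) a sum-of-squares identity verified by computer; (3) an external lemma on recursive sequences that controls the accumulated increase. We give a short proof that needs none of these. One projection inequality and two expansions of squares show that a corrected potential \emph{never increases}, and the rate follows directly. The algorithm, the assumptions and the range of step sizes are unchanged. As a byproduct, the constant in the rate falls from $55$ to $9$, and from $1430$ to $45$ for unbounded action sets.
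\end{abstract}

\section{Introduction}
We study repeated play of a \emph{monotone game} \citep{rosen1965}, in which each player sees only the gradient of their own loss at the profile just played. A learning algorithm for this model has two duties. It should have low regret whatever the opponents do, and when everyone adopts it, the profile actually played should approach a Nash equilibrium quickly.

The optimistic gradient algorithm of \citet{popov1980} does both, but its last-iterate rate is $\Theta(\frac1{\sqrt T})$ \citep{golowich2020,cai2022finite,gorbunov2022}. \citet{cai2023doubly} added a Halpern anchor \citep{halpern1967} to it. The resulting algorithm, AOG, keeps $\bigO(\sqrt T)$ regret and converges at the rate $\bigO(\frac1T)$, matching the lower bounds for first-order methods \citep{ouyang2021,yoon2021}. They call this \emph{double optimality}.

The regret half of their result is a standard calculation. The difficulty lies in the convergence half, their Theorem~2. Its proof subtracts a weighted combination of six inequalities from a potential difference, and rewrites the result through an identity checked in \textsc{Matlab}. One term of the wrong sign remains, and its sum over time is controlled by a separate lemma from \citet{cai2022accelerated}. This suggests a question.
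\begin{equation}\label{eq:question}
\emph{Is there a non-increasing potential for AOG that can be checked by hand in a few lines?}\tag{$*$}
\end{equation}

\subsection{Our Contributions}
\paragraph{Main Contribution.} We answer \eqref{eq:question} affirmatively. For arbitrary convex action sets of joint diameter at most $D$ and every step size $\eta\le\frac1{\sqrt6L}$, we prove that the tangent residual of the profile played in round $T\ge2$ is at most $\frac{9D}{\eta T}$ (Theorem~\ref{thm:rate}). The whole argument is in Section~\ref{sec:proof}. Table~\ref{tab} compares it with the original, which is the only earlier proof we know for this algorithm with constraints.

\paragraph{Step-size adaptation and dynamic regret.} The same proof bounds the variation of the gradients. We thus recover the full double optimality theorem for the adaptive algorithm (Theorem~\ref{thm:double}) and the $\bigO(\log T)$ dynamic regret bound (Theorem~\ref{thm:dynamic}). We include the adversarial regret bound for completeness and claim no novelty for its proof.

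\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
 & \citet{cai2023doubly} & This paper\\
\midrule
One-step estimate & computer-verified identity & two expansions of squares\\
Potential & approximately non-increasing & non-increasing\\
Accumulated error & lemma on recursive sequences & none\\
Comparison with an equilibrium & always & only for unbounded sets\\
Bound on $\eta T\,r^{tan}$, bounded sets & $55D$ & $9D$\\
Bound on $\eta T\,r^{tan}$, unbounded sets & $1430\max\{R,\eta\,r^{tan}(\x_1)\}$ & $45R$\\
\bottomrule
\end{tabular}
\caption{The two analyses of AOG. Here $R$ is the initial distance to a Nash equilibrium.}
\label{tab}
\end{table}

\paragraph{Technique.} Let $u_t$ be $t$ times the update direction. Optimism costs a weighted square of the change in $u_t/t$, whereas the usual analysis of anchoring pays for a square of the change in $u_t$. These differ, but the difference telescopes:
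\[
t(t+1)\Big\|\frac{u_{t+1}}{t+1}-\frac{u_t}{t}\Big\|^2-\norm{u_{t+1}-u_t}^2=\frac{\norm{u_t}^2}{t}-\frac{\norm{u_{t+1}}^2}{t+1}.
\]
We therefore put $\frac1{2t}\norm{u_t}^2$ into the potential, and no error is left to accumulate. The constraints enter the one-step estimate only through Lemma~\ref{lem:prediction}. The other two terms of our potential are known, and Section~\ref{sec:related} gives their sources.

\section{Preliminaries}
\paragraph{Basic Notation.} All norms are Euclidean. For a closed convex set $\X$, let $\Pi_\X$ be the projection onto $\X$, which is non-expansive. The normal cone at $x\in\X$ is $N_\X(x)=\{c:\ip{c,x'-x}\le0\text{ for all }x'\in\X\}$. We have $x=\Pi_\X[z]$ if and only if $z-x\in N_\X(x)$.

\subsection{Monotone Games and Nash Equilibria}
Player $i\in[N]$ has a closed convex action set $\X^i\subseteq\R^{n_i}$ and a loss $\ell^i$ on $\X=\prod_i\X^i$ that is convex and differentiable in $x^i$. Bold letters denote action profiles. Put $V^i=\nabla_{x^i}\ell^i$ and $V=(V^1,\dots,V^N)$. The game is \emph{$L$-smooth} and \emph{monotone} if, for all $\x,\x'\in\X$,
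\[
\norm{V(\x)-V(\x')}\le L\norm{\x-\x'}\qquad\text{and}\qquad\ip{V(\x)-V(\x'),\x-\x'}\ge0 .
\]
A profile $\x_\star$ is a Nash equilibrium exactly when $\ip{V(\x_\star),\x-\x_\star}\ge0$ for all $\x\in\X$. We measure progress by the \emph{tangent residual} $r^{tan}(\x)=\min_{c\in N_\X(\x)}\norm{V(\x)+c}$ of \citet{cai2022finite}, and by
\[
\gap(\x)=\sup_{\x'\in\X}\ip{V(\x),\x-\x'},\qquad
\tgap(\x)=\sum_{i=1}^N\Big(\ell^i(\x)-\inf_{x'\in\X^i}\ell^i(x',x^{-i})\Big).
\]
If $\X$ has diameter at most $D$, then
\begin{equation}\label{eq:gap}
\tgap(\x)\le\gap(\x)\le D\cdot r^{tan}(\x).
\end{equation}
The first inequality is convexity. The second holds because $\ip{V(\x),\x-\x'}\le\ip{V(\x)+c,\x-\x'}$ for every $c\in N_\X(\x)$.

\subsection{Online Learning and Regret}
In round $t$ a learner plays a point $x_{t+\half}$ of a compact convex set $\Omega$, faces a convex loss $f_t$, and observes $g_{t+\half}=\nabla f_t(x_{t+\half})$. Its \emph{regret} and \emph{dynamic regret} are
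\[
\mathrm{Reg}(T)=\max_{x\in\Omega}\sum_{t=1}^T\big(f_t(x_{t+\half})-f_t(x)\big),\qquad
\mathrm{DynamicReg}(T)=\sum_{t=1}^T\max_{x\in\Omega}\big(f_t(x_{t+\half})-f_t(x)\big).
\]
In a game, player $i$ has $\Omega=\X^i$ and $f_t=\ell^i(\cdot,x^{-i}_{t+\half})$.

\section{Accelerated Optimistic Gradient}
We recall the algorithm of \citet{cai2023doubly}. It starts from any $x_1\in\Omega$ with $g_{\half}=0$, and for $t\ge1$ sets
\begin{equation}\label{AOG}\tag{AOG}
\begin{aligned}
x_{t+\half}&=\Pi_\Omega\Big[x_t-\eta_tg_{t-\half}+\tfrac1{t+1}(x_1-x_t)\Big],\\
x_{t+1}&=\Pi_\Omega\Big[x_t-\eta_tg_{t+\half}+\tfrac1{t+1}(x_1-x_t)\Big].
\end{aligned}
\end{equation}

\paragraph{Step-Size Adaptation.} Their Algorithm~1, which we call \emph{adaptive AOG}, takes inputs $L,D>0$. With $K=4500\pi D^2L^2$ and the second-order gradient variation $S_t=\sum_{s=2}^{t-1}\norm{g_{s+\half}-g_{s-\half}}^2$, it uses
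\[
\eta_t=\frac1{3L}\quad\text{if }S_t\le K,\qquad\qquad\eta_t=\frac1{\sqrt{1+S_t}}\quad\text{if }S_t>K .
\]

\section{Worst-Case Regret in the Adversarial Environment}
The following bound holds for any positive inputs $L$ and $D$.

\begin{theorem}[Optimal Regret Bound]\label{thm:regret}
Suppose that $\Omega$ has diameter at most $\Delta$ and that $\norm{g_{t+\half}}\le G$ for all $t$. Then adaptive AOG satisfies
\[
\mathrm{Reg}(T)\le(3\Delta^2+2)G\sqrt T+2G^2+\frac{K+5G^2}{6L}+\frac{(3L+1)\Delta^2}{2}\big(1+\ln(T+1)\big)=\bigO(\sqrt T).
\]
\end{theorem}

This is Theorem~1 of \citet{cai2023doubly}, with the terms absorbed by their $\bigO$-notation written out. The proof is the usual one for optimistic algorithms and appears in Appendix~\ref{app:regret}.

\section{Last-Iterate Convergence Rate in Monotone Games}

\begin{theorem}[Optimal Last-Iterate Convergence Rate]\label{thm:rate}
Consider an $L$-smooth monotone game in which $\X$ has diameter at most $D$. Suppose every player runs \ref{AOG} with the constant step size $0<\eta\le\frac1{\sqrt6L}$. Then for all $T\ge2$,
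\begin{itemize}
\item $r^{tan}(\x_{T+\half})\le\frac{9D}{\eta T}$;
\item $\tgap(\x_{T+\half})\le\gap(\x_{T+\half})\le\frac{9D^2}{\eta T}$;
\item $\norm{V(\x_{T+\half})-V(\x_{T-\half})}\le\frac{4D}{\eta T}$.
\end{itemize}
\end{theorem}

\begin{remark}
If $\X$ is unbounded and $\x_\star$ is a Nash equilibrium, the first bound holds with $45\norm{\x_1-\x_\star}$ in place of $9D$. See Appendix~\ref{app:unbounded}.
\end{remark}

\paragraph{A Sketch of the Proof.} We regard the played point $\x_{t+\half}$ as a prediction of $\x_{t+1}$. Lemma~\ref{lem:prediction} bounds the prediction error by two terms. Multiplying by $t(t+1)$ and expanding each term shows that the potential does not increase (Lemma~\ref{lem:potential}). The potential starts at no more than $3D^2$, and it is a sum of squares up to a term of size at most $D^2$. So each square is bounded, which gives the theorem.

\subsection{Proof of Theorem~\ref{thm:rate}}\label{sec:proof}
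Translate so that $\x_1=0$. Put $F=\eta V$, which is monotone and $\frac1{\sqrt6}$-Lipschitz. Projection onto $\X$ acts player by player, so $\x_{3/2}=0$ and
\begin{align*}
\x_{t+\half}&=\Pi_\X[z_t],\quad\text{where } z_t:=\tfrac t{t+1}\x_t-F(\x_{t-\half}) &&(t\ge2),\\
\x_{t+1}&=\Pi_\X\big[\tfrac t{t+1}\x_t-F(\x_{t+\half})\big] &&(t\ge1).
\end{align*}
From now on $t\ge2$. The second line gives $c_t:=\frac{t-1}t\x_{t-1}-F(\x_{t-\half})-\x_t\in N_\X(\x_t)$. Define the scaled update direction and the scaled residual by
\begin{equation}\label{eq:uv}
u_t:=t\big(F(\x_{t-\half})+c_t\big)=(t-1)\x_{t-1}-t\x_t,\qquad v_t:=t\big(F(\x_t)+c_t\big).
\end{equation}
Thus $v_t-u_t=t\big(F(\x_t)-F(\x_{t-\half})\big)$.

\paragraph{Potential Function.} Let
\[
P_t:=H_t+\norm{v_t-u_t}^2+\frac{\norm{u_t}^2}{2t},\qquad\text{where}\quad H_t:=\norm{v_t+\x_t}^2-\norm{\x_t}^2 .
\]

\begin{proposition}\label{prop:start}
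$P_2\le3\norm{\x_2}^2$.
\end{proposition}
\begin{proof}
The vector $e=v_2-u_2=2(F(\x_2)-F(0))$ satisfies $\ip{e,\x_2}\ge0$ and $\norm e\le\norm{\x_2}$. Since $u_2=-2\x_2$, we get $P_2=\norm{e-\x_2}^2+\norm e^2\le3\norm{\x_2}^2$.
\end{proof}

The prediction error is controlled by the change of direction and by the slack in monotonicity:
\[
\delta_t:=\frac{u_{t+1}}{t+1}-\frac{u_t}t,\qquad m_t:=\Big\langle\frac{v_{t+1}}{t+1}-\frac{v_t}t,\ \x_{t+1}-\x_t\Big\rangle .
\]

\begin{lemma}[Prediction Error]\label{lem:prediction}
For $t\ge2$, we have $m_t\ge0$ and $\norm{\x_{t+\half}-\x_{t+1}}^2\le\norm{\delta_t}^2+2m_t$.
\end{lemma}
\begin{proof}
Let $w=\x_{t+\half}-\x_{t+1}$. Since $F$ is monotone and $c_{t+1}\in N_\X(\x_{t+1})$, we have $m_t\ge\ip{c_t,\x_t-\x_{t+1}}$. Since $c_t\in N_\X(\x_t)$, this inner product is at least $0$ and at least $\ip{c_t,w}$.

By \eqref{eq:uv}, $z_t=\x_{t+1}+\delta_t+c_t$, so $\delta_t+c_t-w=z_t-\x_{t+\half}\in N_\X(\x_{t+\half})$. Testing this normal vector against $\x_{t+1}$ gives
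\[
\norm w^2\le\ip{\delta_t,w}+\ip{c_t,w}\le\tfrac12\norm{\delta_t}^2+\tfrac12\norm w^2+m_t .\qedhere
\]
\end{proof}

\begin{lemma}[Monotone Potential]\label{lem:potential}
For $t\ge2$, we have $P_{t+1}\le P_t$.
\end{lemma}
\begin{proof}
We expand the two terms of Lemma~\ref{lem:prediction}. First,
\begin{equation}\label{eq:delta}
t(t+1)\norm{\delta_t}^2=\norm{u_{t+1}-u_t}^2+\frac{\norm{u_t}^2}t-\frac{\norm{u_{t+1}}^2}{t+1}.
\end{equation}
Second, \eqref{eq:uv} gives $(t+1)(\x_t-\x_{t+1})=u_{t+1}+\x_t$ and $t(\x_t-\x_{t+1})=u_{t+1}+\x_{t+1}$. As $H_t=\norm{v_t}^2+2\ip{v_t,\x_t}$, it follows that
\begin{equation}\label{eq:m}
\begin{aligned}
2t(t+1)m_t&=2\ip{v_t,u_{t+1}+\x_t}-2\ip{v_{t+1},u_{t+1}+\x_{t+1}}\\
&=H_t-H_{t+1}-\norm{v_t-u_{t+1}}^2+\norm{v_{t+1}-u_{t+1}}^2 .
\end{aligned}
\end{equation}
For $t\ge2$ we have $\frac46(t+1)^2\le t(t+1)$. The Lipschitz bound and both parts of Lemma~\ref{lem:prediction} then give
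\begin{align*}
4\norm{v_{t+1}-u_{t+1}}^2&\le t(t+1)\norm{\x_{t+\half}-\x_{t+1}}^2\le t(t+1)\big(\norm{\delta_t}^2+4m_t\big)\\
&\le2\norm{v_t-u_t}^2+\frac{\norm{u_t}^2}t-\frac{\norm{u_{t+1}}^2}{t+1}+2H_t-2H_{t+1}+2\norm{v_{t+1}-u_{t+1}}^2 .
\end{align*}
The last step substitutes \eqref{eq:delta} and \eqref{eq:m}, and uses $\norm{u_{t+1}-u_t}^2\le2\norm{v_t-u_{t+1}}^2+2\norm{v_t-u_t}^2$. After rearranging, this is $2P_{t+1}\le2P_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
We have $\norm{\x_2},\norm{\x_T}\le D$. Hence $P_T\le P_2\le3D^2$, and
\[
\norm{v_T+\x_T}^2+\norm{v_T-u_T}^2\le4D^2 .
\]
In particular, $\norm{v_T-u_T}\le2D$ and $\norm{u_T+\x_T}\le\sqrt8D\le3D$. The points $\x_T$ and $\x_{T+\half}$ are the projections of $\x_T+c_T$ and $z_T$, so
\[
\norm{\x_T-\x_{T+\half}}\le\norm{\x_T+c_T-z_T}=\frac1T\Big\|u_T+\x_T-\frac{\x_T}{T+1}\Big\|\le\frac{4D}T .
\]
Passing through $F(\x_T)$, we obtain the third claim:
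\[
\norm{F(\x_{T+\half})-F(\x_{T-\half})}\le\tfrac12\norm{\x_{T+\half}-\x_T}+\tfrac1T\norm{v_T-u_T}\le\frac{4D}T .
\]
Finally, $z_T-\x_{T+\half}\in N_\X(\x_{T+\half})$, and therefore
\[
\eta\,r^{tan}(\x_{T+\half})\le\Big\|F(\x_{T+\half})-F(\x_{T-\half})+\x_T-\x_{T+\half}-\frac{\x_T}{T+1}\Big\|\le\frac{4D+4D+D}T .
\]
This is the first claim, and \eqref{eq:gap} gives the second.
\end{proof}

\section{Dynamic Regret and Second-Order Gradient Variation}
The remaining guarantees come from summing the bounds of Theorem~\ref{thm:rate} over time.

\begin{theorem}[Dynamic Regret and Gradient Variation]\label{thm:dynamic}
Under the assumptions of Theorem~\ref{thm:rate}, every player $i$ satisfies, for all $T\ge1$,
\[
\mathrm{DynamicReg}^i(T)\le\gap(\x_1)+\frac{9D^2}\eta\ln T\qquad\text{and}\qquad S^i_T\le\frac{16D^2}{\eta^2}.
\]
\end{theorem}
\begin{proof}
Round $t$ contributes at most $\tgap(\x_{t+\half})$ to the dynamic regret, and $\x_{3/2}=\x_1$. Sum the second claim of Theorem~\ref{thm:rate}, using $\sum_{t=2}^T\frac1t\le\ln T$. For $S^i_T$, square the third claim and use $\sum_{t\ge2}t^{-2}\le1$.
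\end{proof}

\begin{theorem}[Double Optimality]\label{thm:double}
Adaptive AOG has $\bigO(\sqrt T)$ regret on every sequence of convex losses with bounded gradients. If all players run it with inputs $L,D$ in an $L$-smooth monotone game of diameter at most $D$, then $r^{tan}(\x_{T+\half})\le\frac{27LD}T$ and $\gap(\x_{T+\half})\le\frac{27LD^2}T$ for all $T\ge2$.
\end{theorem}
\begin{proof}
The first statement is Theorem~\ref{thm:regret}. For the second, suppose all players used $\eta=\frac1{3L}$ in rounds $1,\dots,t$. Their play so far agrees with the run at constant step size, so Theorem~\ref{thm:dynamic} gives $S^i_{t+1}\le144D^2L^2\le K$ for every $i$. By induction no player ever changes step size, and Theorem~\ref{thm:rate} applies.
\end{proof}

\section{Related Work}\label{sec:related}
\paragraph{Last-Iterate Convergence of Optimistic Learning.} The algorithm and, up to constants, all theorems in this paper are due to \citet{cai2023doubly}. We keep their normal vector $c_t$, apply monotonicity, smoothness and the projection inequalities at the same points as they do, and pass from $\x_T$ to $\x_{T+\half}$ in a similar way. The term $\norm{v_t-u_t}^2$ appears in their potential with a slightly different weight. Terms of this kind go back to the analyses of optimistic gradient by \citet{cai2022finite} and \citet{gorbunov2022}, and of the anchored Popov method by \citet{trandinh2021}. Our additions are the reduction to Lemma~\ref{lem:prediction} and the telescoping term $\frac1{2t}\norm{u_t}^2$.

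\paragraph{Potentials for Halpern Iteration.} The quantity $H_t$ is the standard potential for anchored methods \citep{diakonikolas2020,yoon2021,lee2021}, and \eqref{eq:m} is essentially the computation behind the fast extragradient method of \citet{lee2021}. \citet{jiang2026} use the same potential for anchored proximal steps with a relative error. The prediction step in these last two works is not projected and uses the operator at $\x_t$, a point that AOG never plays.

\paragraph{Other Anchored Single-Call Methods.} \citet{trandinh2021} analyze an anchored Popov method without constraints and with varying step sizes. \citet{sohrabi2026} obtain a non-increasing potential for an unconstrained variant with two time scales and anchor weight $\frac2{k+6}$. \citet{chen2026} derives an $\bigO(\frac1T)$ rate from a contraction recurrence for a Tikhonov-regularized Popov method, again without constraints, with a differently placed anchor and step size $\frac1{8L}$. The reflected method of \citet{cai2023single} allows constraints but may query infeasible points. Anchoring without optimism is studied by \citet{surina2026} and \citet{cai2026}. These results concern other iterations and do not give Theorem~\ref{thm:rate}.

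\section{Conclusion and Discussion}
AOG, with its original parameters, has a potential that never increases, and its last-iterate rate has a proof that can be checked by hand. The step size enters Lemma~\ref{lem:potential} only through the condition $4\eta^2L^2(t+1)\le t$. At $t=2$ this is exactly $\eta\le\frac1{\sqrt6L}$, and for any $\eta<\frac1{2L}$ it holds from some round onward. The argument says nothing about larger step sizes.

\paragraph{Open Question:} What is the largest constant step size for which AOG keeps the $\bigO(\frac1T)$ rate in all $L$-smooth monotone games with constraints?

\appendix

\section{Proof of Theorem~\ref{thm:regret}}\label{app:regret}
We follow \citet{cai2023doubly}, combining the one-step bound of \citet{rakhlin2013} with the summation for adaptive step sizes of \citet{auer2002}.

Fix $x\in\Omega$. Write $a_t=\frac{tx_t+x_1}{t+1}$ and $\gamma_t=\norm{g_{t+\half}-g_{t-\half}}^2\le4G^2$. The two projections in \ref{AOG} and Young's inequality give
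\begin{align*}
2\eta_t\ip{g_{t+\half},x_{t+1}-x}&\le2\ip{a_t-x_{t+1},x_{t+1}-x}\\
&=\norm{a_t-x}^2-\norm{x_{t+1}-x}^2-\norm{a_t-x_{t+1}}^2,\\
2\eta_t\ip{g_{t-\half},x_{t+\half}-x_{t+1}}&\le2\ip{a_t-x_{t+\half},x_{t+\half}-x_{t+1}}\\
&\le\norm{a_t-x_{t+1}}^2-\norm{x_{t+\half}-x_{t+1}}^2,\\
2\eta_t\ip{g_{t+\half}-g_{t-\half},x_{t+\half}-x_{t+1}}&\le\eta_t^2\gamma_t+\norm{x_{t+\half}-x_{t+1}}^2 .
\end{align*}
By convexity, $\norm{a_t-x}^2\le\norm{x_t-x}^2+\frac{\Delta^2}{t+1}$. Adding the three bounds and using convexity of $f_t$, we get
\[
2\big(f_t(x_{t+\half})-f_t(x)\big)\le\underbrace{\frac{\norm{x_t-x}^2-\norm{x_{t+1}-x}^2}{\eta_t}}_{\mathbf I}+\underbrace{\frac{\Delta^2}{\eta_t(t+1)}}_{\mathbf{II}}+\underbrace{\eta_t\gamma_t}_{\mathbf{III}} .
\]
Since $S_t$ is non-decreasing, the rounds $1,\dots,T$ split into a first phase with $S_t\le K$ and a possibly empty second phase. In the first, $1/\eta_t=3L$. In the second, $1/\eta_t=\sqrt{1+S_t}$ is non-decreasing and at most $1+2G\sqrt t$.

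Summation by parts within each phase bounds the sum of $\mathbf I$ by $\Delta^2(3L+1+2G\sqrt T)$. The sum of $\mathbf{II}$ is at most $\Delta^2\big((3L+1)\ln(T+1)+4G\sqrt T\big)$.

If $\tau$ is the last round of the first phase, that phase contributes at most $\frac{\gamma_1+S_\tau+\gamma_\tau}{3L}\le\frac{K+5G^2}{3L}$ to the sum of $\mathbf{III}$. In the second phase $\gamma_t=S_{t+1}-S_t$, so
\[
\eta_t\gamma_t=\eta_{t+1}\gamma_t+(\eta_t-\eta_{t+1})\gamma_t\le2\big(\sqrt{1+S_{t+1}}-\sqrt{1+S_t}\big)+4G^2(\eta_t-\eta_{t+1}).
\]
This telescopes to at most $4G\sqrt T+4G^2$. Adding the three sums and dividing by $2$ proves the theorem. \qed

\section{Last-Iterate Convergence Rate for Unbounded Action Sets}\label{app:unbounded}

\begin{theorem}
Consider an $L$-smooth monotone game with closed convex action sets and a Nash equilibrium $\x_\star$, and let $R=\norm{\x_1-\x_\star}$. If every player runs \ref{AOG} with the constant step size $0<\eta\le\frac1{\sqrt6L}$, then $r^{tan}(\x_{T+\half})\le\frac{45R}{\eta T}$ for all $T\ge2$.
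\end{theorem}
\begin{proof}
Keep the notation of Section~\ref{sec:proof}, so $\x_1=0$. The residual bound there used $D$ only to bound $\norm{\x_2}$ and $\norm{\x_T}$. It therefore suffices to show that $\norm{\x_t}\le5R$ for all $t\ge2$.

We have $\ip{F(\x_\star)+c_2,\x_2-\x_\star}\ge0$ and $c_2=-F(0)-\x_2$. Together with $\ip{F(\x_\star)-F(0),\x_\star}\ge0$, this gives
\[
\norm{\x_2}^2\le\ip{\x_\star+F(\x_\star)-F(0),\x_2}\le\tfrac32R\norm{\x_2}.
\]
Proposition~\ref{prop:start} and Lemma~\ref{lem:potential} now yield $P_t\le\frac{27}4R^2\le7R^2$.

Next, $\ip{v_t,\x_t-\x_\star}\ge t\ip{F(\x_\star),\x_t-\x_\star}\ge0$, so $H_t\ge\norm{v_t+\x_\star}^2-R^2$. Hence
\[
\norm{v_t+\x_\star}^2+\norm{v_t-u_t}^2\le8R^2 ,
\]
which implies $\norm{u_t+\x_\star}\le4R$ and $\norm{u_t}\le5R$. By \eqref{eq:uv}, $\x_t=-\frac1t\sum_{s=2}^tu_s$, and so $\norm{\x_t}\le5R$.
\end{proof}

\end{document}
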